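# Exact Completion of Third-Order Tensors from an Arbitrary Set of Frontal Slices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the completion of a tensor of low transformed multi-rank when some frontal slices are observed and the others are entirely missing. For an $n\times n\times n_3$ tensor of tubal rank $r$, the dimension of the fixed multi-rank manifold shows that about $rn_3/n$ slices are necessary. We prove that for well-conditioned tensors with Gaussian factors, nearly this many suffice wherever they are located. The excess factor is subpolynomial for the cosine transform and polylogarithmic for the Fourier transform. The set of slices needs no randomness and no spectral gap. It only has to avoid aliasing, which is automatic when $n_3$ is prime. Recovery uses semidefinite programs of polynomial size. The tensor nuclear norm cannot achieve this: on consecutive slices it requires at least a constant times $n_3\sqrt{r/n}$ of them.

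**Keywords:** tensor completion, multi-rank, missing slices, discrete cosine transform, semidefinite programming

**AMS Subject Classifications:** 15A69, 15A83, 90C22

## 1 Introduction

Let $\mathcal X$ be an $n_1\times n_2\times n_3$ tensor with frontal slices $X^{(t)}$. Applying the discrete cosine transform (DCT) or the discrete Fourier transform (DFT) to its tubes gives transformed slices $\widehat X_k$. Their ranks form the multi-rank $\mathbf r=(r_k)$, and $r=\max_k r_k$ is the tubal rank [9, 10]. Given a set $S$ of indices, we consider the problem

$$\text{find }\mathcal Z\text{ of multi-rank }\mathbf r\quad\text{s.t.}\quad Z^{(t)}=X^{(t)}\ \text{ for all }t\in S. \tag{1}$$

For a video, this asks for the missing frames. When $S$ is an initial segment, it asks for a forecast. Low CP, Tucker or tensor train rank cannot determine a missing slice, since rescaling that slice does not raise the rank. The multi-rank can, because each observed slice mixes the transformed slices.

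Song, Wang and Ng [17] showed that the tensors of multi-rank $\mathbf r$ under the DCT form a manifold $\mathcal M_{\mathbf r}$ of dimension $\sum_k r_k(n_1+n_2-r_k)$. They analysed a Riemannian conjugate gradient method on it and bounded the number of uniformly random entries that it needs. Bounds for the tensor nuclear norm under the same sampling appear in [16, 23], and the optimal order for matrices was obtained recently, see [21]. These arguments depend on the randomness of the sampling set.

Missing slices have been treated by Hankel embeddings [22] and convolution nuclear norms [12, 13]. The guarantee of Liu and Zhang [13] allows arbitrary patterns but requires most entries to be observed. For consecutive slices, the realization method of Ho and Kalman [7] applies, but it needs a fully observed block Hankel matrix.

Problem (1) is also a tensor decomposition with one known factor. Jennrich's method [6] handles total rank $\sum_k r_k\le\min(n_1,n_2)$, and Koszul–Young flattenings reach nearly twice that for generic tensors with square slices [11]. Sum-of-squares methods reach about $n^{3/2}$ for cubic tensors whose components are entirely random [14]. The demixing results of [8, 18] use random measurement operators. In (1), the known factor is a worst-case submatrix of the transform, and its columns may be extremely close to parallel.

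### 1.1 The Contribution

Write $n_{(2)}=\min(n_1,n_2)$ and $L=\log(3n_1n_2n_3)$. If every $r_k$ equals $r$, the dimension of $\mathcal M_{\mathbf r}$ forces $|S|\ge rn_3/n_{(2)}$. Our main result, Theorem 5.3, is a near converse. Suppose that the factors are Gaussian, with condition parameter $\kappa$. Under the DCT, every fixed set $S$ that avoids aliasing and satisfies

$$|S|\ \ge\ (2\kappa)^C\,L^3\,e^{C\sqrt{\log n_{(2)}}}\ \frac{rn_3}{n_{(2)}}$$

allows exact recovery by semidefinite programming, with high probability. For the DFT, the factor $L^3e^{C\sqrt{\log n_{(2)}}}$ is replaced by $L^C$. For prime $n_3$ the result covers every set of this size. Proposition 5.5 shows that the nuclear norm loses a square root.

Our program does not promote low rank. It requires the row spaces of different slices to be nearly uncorrelated, which is a linear matrix inequality in their Gram matrix. Its analysis does not involve the smallest angle between the mixing vectors.

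Some of the techniques are borrowed. Eliminating one factor is variable projection [5], and the use of disjoint blocks parallels the resampling in [17]. The pruning of $S$ adapts outlier removal [3] and density increments on Bohr sets [1].

Section 2 sets up the model. Section 3 proves exact recovery from a rough estimate of one subspace, and Section 4 constructs that estimate. Section 5 treats arbitrary sets of slices, and Section 6 concludes. The lemmas and propositions are proved in Section 7.

## 2 Preliminaries

The letters $C,c$ and the symbol $O(\cdot)$ denote absolute constants. "With high probability" means with probability at least $1-e^{-C_0L}$, where $C_0$ can be made as large as desired by adjusting the other constants. Polynomially many such events may therefore be intersected. As in the theory of nuclear norm recovery, arithmetic is exact and semidefinite programs are solved exactly.

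### 2.1 Tensors

Put $N=n_3$. For $0\le t<N$ we have $X^{(t)}=\sum_{k=0}^{N-1}\varphi_k(t)\widehat X_k$. For the DCT the field is $\mathbb F=\mathbb R$, and

$$\varphi_0=N^{-1/2},\qquad \varphi_k(t)=\sqrt{2/N}\,\cos\frac{\pi k(2t+1)}{2N}\quad(k\ge1).$$

For the DFT, $\mathbb F=\mathbb C$ and $\varphi_k(t)=N^{-1/2}e^{2\pi ikt/N}$.

**Definition 2.1.** In the *Gaussian model*, $\widehat X_k=U_k\Sigma_kV_k^*$. The matrices $U_k\in\mathbb F^{n_1\times r_k}$ and $V_k\in\mathbb F^{n_2\times r_k}$ have independent standard Gaussian entries. The $\Sigma_k$ are fixed unknown diagonal matrices with diagonal entries in $[1/\kappa,1]$. The values $\mathbf r$ and $\kappa$ are known.

The synthetic tensors in [17] correspond to $\Sigma_k=I$.

**Definition 2.2.** A set $S$ is *separating* if every nontrivial linear combination of two of the $\varphi_k$ is nonzero on at least $|S|/10$ elements of $S$.

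Some such condition is necessary. If $\varphi_j$ and $\varphi_k$ are proportional on $S$, only one linear combination of $\widehat X_j$ and $\widehat X_k$ affects the data.

**Lemma 2.3.** *The set $S$ is separating if $N$ is prime and $|S|\ge4$. For every $N$, it is separating if it is a union of intervals of length at least $4$.*

### 2.2 Mixtures

Sections 3 and 4 treat a more general problem. Let $a_k$ be at most $N$ pairwise nonparallel unit vectors in $H=\mathbb F^s$, where $s\le N$. We observe

$$Y=\sum_k a_k\otimes X_k,\qquad X_k=U_k\Sigma_kV_k^*, \tag{2}$$

with Gaussian $U_k,V_k$. Indices with $r_k=0$ are dropped. Put $\gamma_{jk}=a_j^*a_k$ and $\theta_{jk}=(1-|\gamma_{jk}|^2)^{1/2}$. Let $P_{jk}$ be the orthogonal projector onto $\operatorname{span}(a_j,a_k)$.

**Definition 2.4.** Let $\Lambda\ge2$ and $w\ge1$. The family $(a_k)$ is *$(\Lambda,w)$-spread with exceptional set $E$* if there are matrices $K_k\succeq0$ such that

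- (a) $K_k=I$ for $k\in E$;
- (b) $P_{jk}\preceq K_k$ whenever $j,k\notin E$ and $\theta_{jk}\le1/\Lambda$, including $j=k$;
- (c) $\|K_k\|\le\Lambda$ for all $k$, and $\sum_k r_kK_k\preceq wI$.

No lower bound on the angles is imposed. Given $E,\Lambda,w$, finding the $K_k$ is a semidefinite feasibility problem. The definition implies

$$\sum_k r_ka_ka_k^*\preceq wI,\qquad \sum_{k\in E}r_k\le w. \tag{3}$$

In Sections 3 and 4 we assume that $(a_k)$ is spread. The diagonal of $\Sigma_k$ lies in $[1/\kappa,1]$ for $k\notin E$, and in $[\sigma_0,1]$ for $k\in E$. The known number $\sigma_0>0$ may be arbitrarily small.

Choose disjoint row sets $I_0,\dots,I_m$ and disjoint column sets $J_0,\dots,J_m$, each of size $n=\lfloor n_{(2)}/(m+1)\rfloor$. Rescale the data so that the entries of the factors have variance $1/n$. Let $R=\sum_k r_k$. Write $U^h$ for the $n\times R$ restriction of $[U_k]_k$ to $I_h$, and $V^h$ for the restriction of $[V_k]_k$ to $J_h$. Column $i$ belongs to slice $k(i)$. Put

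$$\Sigma=\bigoplus_k\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_R),\qquad D_l=\operatorname{diag}(\gamma_{l,k(i)})_{i\le R}.$$

By (3), $\|D_l\|_F^2\le w$.

### 2.3 Thin Maps

Let $H'$ be a Euclidean space. A linear map $F$ into $H'\otimes\mathbb F^R$ is *thin* if

$$\|F\|\le3\quad\text{and}\quad\|\operatorname{tr}_R FF^*\|\le9w,$$

where $\operatorname{tr}_R$ is the partial trace over $\mathbb F^R$. For $H'=\mathbb F$ the second condition reads $\|F\|_F^2\le9w$. All dimensions below are polynomial in $n_1n_2n_3$. Set $\delta=CL\sqrt{w/n}$, and assume $\delta\le1/2$.

**Lemma 2.5.** *Let $U$ be an $n\times R$ Gaussian matrix with entries of variance $1/n$, and let $F$ be thin and independent of $U$. With high probability,*
$$\|F^*(I\otimes U^*U)F-F^*F\|\le\delta.$$

**Lemma 2.6.** *With high probability, each $U\in\{U^h,V^h:0\le h\le m\}$ has the following properties, for both $(a_k)$ and $(\bar a_k)$.*

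(i) *Let either $b_j=a_j$ for all $j$, or, for some fixed $k$, let $b_k=0$ and $b_j=(a_j-\gamma_{kj}a_k)/\theta_{jk}$ for $j\ne k$. Then $I\otimes U$ preserves squared norms up to a factor $1\pm\delta$ on*
$$\bigoplus_{j\notin E}(b_j\otimes\mathbb F^{r_j})\ \oplus\ \bigoplus_{j\in E}(H\otimes\mathbb F^{r_j}).$$

(ii) *For all $l,i$, we have $\|UD_l\|\le\sqrt2$ and $\|D_l(U^*U-I)e_i\|\le\delta$.*

## 3 The Recovery Analysis

Unless stated otherwise, $Y,X_k,U_k,V_k$ in this section are restricted to the block $I_0\times J_0$. Let $\Pi$ be the orthogonal projector onto $\sum_{k\in E}\operatorname{ran}U_k$, and let $\Pi^\perp=I-\Pi$. Define

$$\mathcal U=\sum_{k\notin E}a_k\otimes\operatorname{ran}U_k+H\otimes\operatorname{ran}\Pi,\qquad \mathbf U_\perp=[a_k\otimes\Pi^\perp U_k]_{k\notin E}.$$

Let $P$ be the orthogonal projector onto $\mathcal U^\perp$, so that $PY=0$. The norm $\|\mathbf U_\perp g\|$ is the distance from $\sum_{k\notin E}a_k\otimes U_kg_k$ to $H\otimes\operatorname{ran}\Pi$. Lemma 2.6(i) therefore gives

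$$\|\mathbf U_\perp^*\mathbf U_\perp-I\|\le\delta. \tag{4}$$

Set $\eta=1/(100\Lambda^3)$. A matrix $0\preceq\widehat P\preceq I$ is a *guide* if

$$|y^*(\widehat P-P)y|\le\eta\|y\|^2\qquad\text{for all }y\in H\otimes\operatorname{ran}\Pi^\perp. \tag{5}$$

### 3.1 The Algorithm

Put $A_{jk}=(K_j^{1/2}\otimes I)(\widehat P-\eta I)(K_k^{1/2}\otimes I)$. The variables are an $n\times n$ matrix $W$ and a block matrix $G=(G_{jk})\succeq0$, where $G_{jk}$ stands for $X_jX_k^*$. We maximize $\operatorname{tr}W$ subject to

$$\sum_{j,k}a_ja_k^*\otimes G_{jk}=YY^*, \tag{6}$$

$$\sum_{j\ne k}\operatorname{tr}(M_j^*A_{jk}M_kG_{kj})+\eta\sum_k\operatorname{tr}(M_k^*M_kG_{kk})\ge0\quad\text{for all }M_k:\mathbb F^n\to H\otimes\mathbb F^n, \tag{7}$$

$$0\preceq W\preceq I,\qquad \sigma_0^2W\preceq4\sum_{k\in E}G_{kk}. \tag{8}$$

The left side of (7) is a Hermitian form in the entries of the $M_k$, with coefficients linear in $G$. Thus (7) is one linear matrix inequality of order at most $N^2n^2$.

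**Algorithm 1 (Recovery from a guide).**

1. Solve the program above and put $\Pi=W$.
2. Decompose the columns of $(I\otimes\Pi^\perp)Y$ along the spaces $a_k\otimes\operatorname{ran}(\Pi^\perp G_{kk}\Pi^\perp)$, $k\notin E$. This gives $\Pi^\perp X_k$, and hence $\operatorname{ran}V_k$, for $k\notin E$.
3. Form $\mathcal V=\sum_{k\notin E}\bar a_k\otimes\operatorname{ran}V_k+\operatorname{ran}Y'$. Here $Y'=\sum_k\bar a_k\otimes X_k^*$ is obtained by taking the adjoint of each observed slice. For $k\in E$, compute $\operatorname{ran}V_k=\{v:\bar a_k\otimes v\in\mathcal V\}$.
4. Decompose the data on all rows and the columns $J_0$ along the spaces $\bar a_k\otimes\operatorname{ran}V_k$. This gives the column space of each full matrix $X_k$.
5. Decompose every column of the full data along these column spaces, tensored with the $a_k$. Output the components.

### 3.2 Exact Recovery

A vector $a_k\otimes z$ may be extremely close to $\mathcal U$ when two mixing vectors are nearly parallel. The next lemma replaces it, modulo $\mathcal U$, by a vector whose size is comparable to that distance.

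**Lemma 3.1.** *On the event of Lemma 2.6, there are linear maps $\Xi_k:\mathbb F^n\to H\otimes\operatorname{ran}\Pi^\perp$ with*
$$P(K_k^{1/2}\otimes I)\Xi_kz=P(a_k\otimes z),\qquad \|\Xi_kz\|\le4\Lambda\|P(a_k\otimes z)\|.$$
*Moreover, $P(a_k\otimes z)=0$ implies $z\in\operatorname{ran}U_k+\operatorname{ran}\Pi$.*

**Theorem 3.2.** *Suppose that $8\Lambda\delta\le\eta$, and that $0\preceq\widehat P\preceq I$ is independent of $V^0$. With high probability, if $\widehat P$ is a guide, then Algorithm 1 returns every full matrix $X_k$ exactly.*

*Proof. Feasibility.* Let $P'$ be $\widehat P$ or $I$, and put $F_k=P'^{1/2}(K_k^{1/2}\otimes I)$. By Definition 2.4(c), the map $\Lambda^{-1/2}\bigoplus_{i\le R}F_{k(i)}$ is thin, with $H'=H\otimes\mathbb F^n$. Apply Lemma 2.5 to $\overline{V^0}$. Simultaneously for all matrices $B_k$,

$$\Big|\,\big\|\sum_kF_kB_kV_k^*\big\|_F^2-\sum_k\|F_kB_k\|_F^2\Big|\le\Lambda\delta\sum_k\|B_k\|_F^2.$$

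The same inequality holds for each $k$ alone. Subtracting, the cross terms $j\ne k$ have a sum of absolute value at most $2\Lambda\delta\sum_k\|B_k\|_F^2$.

Take $B_k=M_kU_k\Sigma_k$. Then $\|B_k\|_F^2\le2\|M_kX_k\|_F^2$, because $V_k^*V_k\succeq I/2$. For $G_{jk}=X_jX_k^*$, the first sum in (7) is therefore at least $-8\Lambda\delta\sum_k\|M_kX_k\|_F^2$. So this $G$ satisfies (6) and (7). Lemma 2.6(i) also gives $\sum_{k\in E}X_kX_k^*\succeq\sigma_0^2\Pi/4$, so (8) holds with $W=\Pi$.

*Structure of feasible points.* Let $(G,W)$ be feasible, and factor $G_{jk}=Z_jZ_k^*$. Put

$$y_k=(K_k^{1/2}\otimes I)\Xi_kZ_k,\qquad y=\sum_k y_k.$$

By (6), the matrix $\sum_k a_k\otimes Z_k$ has the same range as $Y$. Lemma 3.1 then gives $Py=0$. We now use (5) for $y$, then (7) with $M_k=\Xi_k$, and then (5) for each $y_k$:

$$\begin{aligned}
0\ \ge\ \langle y,(\widehat P-\eta I)y\rangle
&\ge\sum_k\Big(\langle y_k,(\widehat P-\eta I)y_k\rangle-\eta\|\Xi_kZ_k\|_F^2\Big)\\
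&\ge\sum_k\Big(\|Py_k\|_F^2-3\eta\Lambda\|\Xi_kZ_k\|_F^2\Big)\\
&\ge(1-48\eta\Lambda^3)\sum_k\|P(a_k\otimes Z_k)\|_F^2 .
\end{aligned}$$

Every term in the last sum vanishes. Hence $\operatorname{ran}Z_k\subset\operatorname{ran}U_k+\operatorname{ran}\Pi$. For $k\in E$ this space is $\operatorname{ran}\Pi$, so (8) forces $W\preceq\Pi$. Thus every maximizer has $W=\Pi$.

For $k\notin E$, write $\Pi^\perp Z_k=\Pi^\perp U_kC_k$. Compress (6) by $I\otimes\Pi^\perp$ and cancel the injective matrix $\mathbf U_\perp$. This gives $C_kC_k^*=\Sigma_kV_k^*V_k\Sigma_k$, which is invertible. Therefore $\operatorname{ran}(\Pi^\perp G_{kk}\Pi^\perp)=\operatorname{ran}(\Pi^\perp U_k)$. With (4), this justifies Step 2.

*The remaining steps.* The matrix $[U_k]_{k\in E}$ has full column rank, so $\mathcal V=\sum_k\bar a_k\otimes\operatorname{ran}V_k$, the sum being over all $k$. Suppose that $\bar a_k\otimes v=\sum_j\bar a_j\otimes V_jg_j$. Project onto $\bar a_k^\perp\otimes\mathbb F^n$ and use the second family in Lemma 2.6(i). We get $g_j=0$ for $j\ne k$, which justifies Step 3. The sums in Steps 4 and 5 are direct by the first family in Lemma 2.6(i). ∎

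## 4 The Initialization

We first match second moments in each direction $a_l$ separately. This does not control the error on $H\otimes\mathbb F^n$ in operator norm. Averaging over independent blocks then supplies that control.

### 4.1 Moment Matching

Fix $1\le h\le m$. Write $V=V^h$, with columns $v_i$. On the block $I_h\times J_h$ we know

$$Y_l=(a_l^*\otimes I)Y=U^hD_l\Sigma V^*.$$

We look for matrices $\Omega_k\succeq0$ such that, for all $k,l,l'$,

$$\operatorname{tr}\Omega_k\le2r_k,\qquad\sum_k\bar a_k\bar a_k^*\otimes\Omega_k\preceq2I, \tag{9}$$

$$\Big\|\sum_k\bar\gamma_{lk}\gamma_{l'k}\Omega_k-Y_l^*Y_{l'}\Big\|\le\delta, \tag{10}$$

$$\sum_{k:\,|\gamma_{lk}|\le1/(2\kappa)}|\gamma_{lk}|^2\Omega_k\preceq\Big(\frac1{4\kappa^2}+\delta\Big)I. \tag{11}$$

For the analysis, define an operator on $H\otimes\mathbb F^R$ by

$$\mathbf C_h=\sum_k a_ka_k^*\otimes\Sigma D_kV^*\Omega_kVD_k^*\Sigma .$$

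**Lemma 4.1.** *Let $\delta\le c/\kappa^2$. With high probability, (9)–(11) are feasible, and every solution satisfies $0\preceq\mathbf C_h\preceq4I$, $\operatorname{tr}_R\mathbf C_h\preceq4wI$, and*
$$(I\otimes e_i^*)\mathbf C_h(I\otimes e_i)=f_{hi}\,a_{k(i)}a_{k(i)}^*+O(\delta^{1/4})$$
*in operator norm. Here $0\le f_{hi}\le2$, and $f_{hi}\ge1/(8\kappa^6)$ when $k(i)\notin E$.*

### 4.2 Averaging

**Algorithm 2 (Construction of a guide).**

1. For $h=1,\dots,m$, find a solution $(\Omega_k^h)$ of (9)–(11), by any rule that uses only the block $I_h\times J_h$.
2. From the block $I_0\times J_h$, form $Y_k^h=U^0D_k\Sigma(V^h)^*$.
3. Compute $\widehat C=m^{-1}\sum_{h,k}a_ka_k^*\otimes Y_k^h\Omega_k^h(Y_k^h)^*$.
4. With $\epsilon=\delta^{1/4}+\sqrt{L/m}$, output $\widehat P=\sqrt\epsilon\,(\widehat C+\sqrt\epsilon I)^{-1}$.

**Lemma 4.2.** *Let $\delta\le c/\kappa^2$ and $m\ge L$. Let $\mathbf U$ have columns $a_{k(i)}\otimes U^0e_i$, and put $f_i=m^{-1}\sum_h f_{hi}$. With high probability,*
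$$\|\widehat C-\mathbf U\operatorname{diag}(f)\mathbf U^*\|=O(\epsilon).$$

**Theorem 4.3.** *Suppose that $(a_k)$ is $(\Lambda,w)$-spread and $n_{(2)}\ge(\kappa\Lambda)^CL^3w$. For a suitable $m$, Algorithms 2 and 1 recover all the $X_k$ in (2) with high probability.*

*Proof.* Take $m=\lceil(\kappa\Lambda)^{C_1}L\rceil$ with $C_1$ large, and then take $C$ large. Then $\delta\le(\kappa\Lambda)^{-C_1}$, and $\kappa^6\sqrt\epsilon$ is as small a multiple of $\eta$ as we wish.

By Lemma 2.6(i), $\mathbf U$ is within $\delta$ of an isometry. On positive semidefinite matrices, the map $A\mapsto\sqrt\epsilon(A+\sqrt\epsilon I)^{-1}$ is $\epsilon^{-1/2}$-Lipschitz. Lemma 4.2 thus gives

$$\widehat P=I-\mathbf U\operatorname{diag}\Big(\frac{f_i}{f_i+\sqrt\epsilon}\Big)\mathbf U^*+O(\sqrt\epsilon).$$

Let $y\in H\otimes\operatorname{ran}\Pi^\perp$. The exceptional coordinates of $\mathbf U^*y$ vanish, and the others form $\mathbf U_\perp^*y$. On the latter, $f_i\ge1/(8\kappa^6)$. Hence

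$$y^*\widehat Py=\|y\|^2-\|\mathbf U_\perp^*y\|^2+O(\kappa^6\sqrt\epsilon)\|y\|^2 .$$

The space $\mathcal U$ is the orthogonal sum of $\operatorname{ran}\mathbf U_\perp$ and $H\otimes\operatorname{ran}\Pi$. By (4), the first two terms equal $y^*Py+O(\delta)\|y\|^2$. So $\widehat P$ is a guide. It does not use the columns $J_0$, and Theorem 3.2 applies. ∎

## 5 The Number of Slices

It remains to show that the restricted basis functions are spread, after a few slices are discarded.

Let $\mathbb G$ be a finite abelian group, with characters indexed additively. Write $\chi_\xi=e^{2\pi i\ell_\xi}$, where $\ell_\xi$ takes values in $(-1/2,1/2]$. For $T\subset\mathbb G$, put

$$\mathcal B(T,\beta)=\{\xi:|\ell_\xi|\le\beta\text{ on }T\}.$$

Parseval's identity gives $\sum_\xi|\mathbb E_T\chi_\xi|^2=|\mathbb G|/|T|$, where $\mathbb E_T$ is the average over $T$. Consequently

$$|\mathcal B(T,1/6)|\le4|\mathbb G|/|T|. \tag{12}$$

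**Lemma 5.1.** *Let $T_0\subset\mathbb G$, and let $Q\ge C\log(2|\mathbb G|/|T_0|)$ be an integer. A greedy procedure finds $T\subset T_0$ with $|T|>0.9|T_0|$ and the following properties, where $\nu_\xi=\max_T|\ell_\xi|$.*

(i) *For every $\xi$, we have $|\ell_\xi|\ge\nu_\xi/Q$ on at least $|T|/Q$ points of $T$.*

(ii) *There is a random function $x:T\to[-1,1]$ such that, whenever $\nu_\xi\le Q^{-2}$,*
$$\Big|\sum_T g\,(\chi_\xi-1)\Big|^2\le(4\pi Q\nu_\xi)^2\ \mathbb E\Big|\sum_T g\,x\Big|^2\qquad\text{for all }g:T\to\mathbb C.$$

**Proposition 5.2.** *Let $S$ be separating and $q=N/|S|$. In polynomial time one can find $S'\subset S$ and $E$ such that the normalized restrictions $a_k$ of $\varphi_k$ to $S'$ are pairwise nonparallel and $(\Lambda,\Lambda^3qr)$-spread with exceptional set $E$. For the DFT, $\Lambda=O(L^5)$ and $E=\emptyset$. For the DCT, $\Lambda\le Ce^{24\sqrt{\log q}}$, and $\mathbb E_{S'}\varphi_k^2\ge1/(2N)$ for $k\notin E$.*

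**Theorem 5.3.** *Let $S$ be any fixed separating set, and let $\mathcal X$ follow the Gaussian model with tubal rank $r$. Suppose that*

$$|S|\ge(2\kappa)^C\,\omega\,\frac{rn_3}{n_{(2)}},\qquad
\omega=\begin{cases}L^3e^{C\sqrt{\log n_{(2)}}}&\text{for the DCT},\\ L^C&\text{for the DFT}.\end{cases}$$

*Then, with probability at least $1-(n_1n_2n_3)^{-10}$, the tensor $\mathcal X$ is recovered exactly from $(X^{(t)})_{t\in S}$. The procedure consists of polynomially many arithmetic operations and semidefinite programs of polynomial size.*

*Proof.* Keep the slices in $S'$. After multiplication by a known scalar they have the form (2), with $\Sigma_k$ replaced by $\alpha_k\Sigma_k$. For the DFT, $\alpha_k=1$. For the DCT, $\alpha_k=(\tfrac N2\mathbb E_{S'}\varphi_k^2)^{1/2}$, which lies in $(0,1]$ and is at least $1/2$ outside $E$.

Apply Theorem 4.3 with $2\kappa$ in place of $\kappa$, with $\sigma_0=\min_k\alpha_k/\kappa$, and with $w=\Lambda^3qr$. Its hypothesis follows from the bound on $|S|$, since $q\le n_{(2)}$. ∎

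**Remark 5.4.** The DFT bound also covers real tensors under the usual t-product. In that model the factors of slice $-k$ are the conjugates of those of slice $k$, and self-conjugate slices have real Gaussian factors.

For even $n_1,n_2$, put $F_\pm=(I,\ \pm iI)/\sqrt2$. Stacking $F_+$ and $F_-$ gives a unitary matrix, and $F_+U_{-k}=\overline{F_-U_k}$. Each of the two tensors with slices $F_+X^{(t)}F_\pm^*$ therefore follows the complex Gaussian model. Together with their conjugates, they determine $\mathcal X$. For odd sizes, apply this to overlapping blocks of even size.

The next proposition shows that the count in Theorem 5.3 is nearly optimal, and that the nuclear norm does not attain it.

**Proposition 5.5.** *Consider the Gaussian model for the DCT with all $r_k=r$.*

(i) *If $|S|<rn_3/n_{(2)}$, every recovery procedure succeeds with probability zero.*

(ii) *Let $n_1=n_2$ and $S=\{0,\dots,s-1\}$, with $s<\frac{N}{18}\sqrt{r/n_1}$. The probability that $\mathcal X$ minimizes $\sum_k\|\widehat Z_k\|_*$ among tensors with the observed slices is at most $(29/32)^{\lfloor(N-1)/2\rfloor}$.*

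## 6 Conclusion

Apart from aliasing, the positions of the observed slices affect the number needed for exact completion by at most a subpolynomial factor. That number is governed by the dimension of the fixed multi-rank manifold.

The result concerns Gaussian factors and noiseless data. Its constants are large, and its dependence on $\kappa$ is polynomial. Natural next questions are whether this dependence can be removed, whether the observed slices may themselves be incomplete, and whether a Riemannian iteration can replace the semidefinite programs.

## 7 Appendix

We use two inequalities from [20].

- **Gaussian series.** For $d_1\times d_2$ matrices $M_i$ and independent real standard Gaussians $g_i$,
$$\mathbb P\Big(\big\|\sum_i g_iM_i\big\|\ge x\Big)\le(d_1+d_2)e^{-x^2/(2v)},\qquad v=\max\Big(\big\|\sum_iM_i^*M_i\big\|,\big\|\sum_iM_iM_i^*\big\|\Big).$$
- **Matrix Bernstein.** For independent centered Hermitian $d\times d$ matrices $A_i$ with $\|A_i\|\le b$ and $\|\sum_i\mathbb EA_i^2\|\le v$,
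$$\mathbb P\Big(\big\|\sum_iA_i\big\|\ge x\Big)\le2d\,e^{-x^2/(2v+2bx/3)}.$$

### 7.1 Proof of Lemma 2.3

A nontrivial combination $f$ of two basis functions is a nonzero sum of at most four geometric progressions. It cannot vanish at four consecutive integers. A maximal interval of $S$ of length $l\ge4$ thus contains at least $\lfloor l/4\rfloor\ge l/7$ points where $f\ne0$.

Now let $N$ be prime. By [19], a nonzero function on $\mathbb Z_N$ with at most four nonzero Fourier coefficients has at most three zeros. This settles the DFT. For the DCT, exactly one of $\pm(2t+1)$ has the form $4y+1$ modulo $4N$, and $t\mapsto y$ is a bijection onto $\mathbb Z_N$. As a function of $y$, $f$ has at most four nonzero Fourier coefficients. Finally, $|S|-3\ge|S|/10$. ∎

### 7.2 Proof of Lemmas 2.5 and 2.6

Put $M_i=(I\otimes e_i^*)F$ and $Z_a=\sum_iU_{ai}M_i$ for $1\le a\le n$. The $Z_a$ are independent, and

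$$F^*(I\otimes U^*U)F=\sum_aZ_a^*Z_a,\qquad\mathbb EZ_a^*Z_a=F^*F/n.$$

We have $\sum_iM_i^*M_i=F^*F$ and $\sum_iM_iM_i^*=\operatorname{tr}_RFF^*$. The Gaussian series bound gives $\mathbb P(\|Z_a\|^2>x)\le e^{O(L)-cnx/w}$.

Truncate $Z_a^*Z_a$ to zero when its norm exceeds $b=CLw/n$. With high probability no term changes. Integrating the tail shows that the mean of the sum changes by at most $1/n$. The truncated sum has variance at most $b\|F\|^2\le9b$. By the Bernstein bound, its deviation is $O(\sqrt{bL}+bL)$. This proves Lemma 2.5.

For Lemma 2.6(i), let $F$ be the orthogonal projector onto the stated space. Its partial trace is

$$\sum_{j\notin E}r_jb_jb_j^*+\sum_{j\in E}r_jI.$$

For $b_j=a_j$, this has norm at most $2w$ by (3). For the second family, the indices with $\theta_{jk}>1/2$ contribute at most $4w$. The others have $|\gamma_{kj}|^2\ge3/4$, so their total rank is at most $4w/3$. Hence $F$ is thin in both cases. For (ii), apply Lemma 2.5 to $D_l$ and to $[D_l^*,e_i]$. ∎

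### 7.3 Proof of Lemma 3.1

Let $d=\|P(a_k\otimes z)\|$. Write

$$P(a_k\otimes z)=a_k\otimes z-\sum_{j\notin E}a_j\otimes U_jg_j-e,\qquad e\in H\otimes\operatorname{ran}\Pi.$$

The coefficients are unique by Lemma 2.6(i), and so they are linear in $z$. Take the component along $a_k$, and apply Lemma 2.6(i) to the component orthogonal to $a_k$. This gives

$$z=z_0+\sum_{j\notin E}\gamma_{kj}U_jg_j+e_0,\qquad \|z_0\|\le d,\qquad \sum_{j\notin E}\theta_{jk}^2\|g_j\|^2\le2d^2,$$

with $e_0\in\operatorname{ran}\Pi$. If $d=0$, then $z_0=0$ and $g_j=0$ for $j\ne k$. This proves the last assertion.

Call $j\notin E$ *near* if $\theta_{jk}\le1/\Lambda$, and *far* otherwise. Put $z_1=z_0+\sum_{\rm far}\gamma_{kj}U_jg_j$. Since $\|UD_k\|\le\sqrt2$, we have $\|z_1\|\le(1+2\Lambda)d$.

For near $j$, the vector $\gamma_{kj}a_k-a_j$ has norm $\theta_{jk}$ and lies in the range of $P_{jk}$. We have $P_{jk}\preceq K_k$, also when $k\in E$. So this vector equals $K_k^{1/2}x_j$ for some $x_j$ with $\|x_j\|\le\theta_{jk}$. Likewise $a_k=K_k^{1/2}x$ with $\|x\|\le1$. Define

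$$\Xi_kz=(I\otimes\Pi^\perp)\Big(x\otimes z_1+\sum_{\rm near}x_j\otimes U_jg_j\Big).$$

Then $(K_k^{1/2}\otimes I)\Xi_kz-a_k\otimes z\in\mathcal U$. For near $j$ we have $|\gamma_{kj}|\ge\sqrt3/2$, so $\|[U_j]_{\rm near}\|\le2$. The sum over near indices therefore has norm at most $2\sqrt2\,d$. Altogether $\|\Xi_kz\|\le(4+2\Lambda)d\le4\Lambda d$. ∎

### 7.4 Proof of Lemma 4.1

*Feasibility.* Take $\Omega_k=V_k\Sigma_k^2V_k^*$. Lemma 2.6(i) gives (9). For (10), condition on $V$ and apply Lemma 2.5 to $U^h$ and the thin matrix $[D_l\Sigma V^*,\,D_{l'}\Sigma V^*]$. For (11), apply it to $V$ and the part of $D_l$ with entries of modulus at most $1/(2\kappa)$.

*Norm bounds.* Now take any solution, and put $C_k=\Sigma D_kV^*\Omega_kVD_k^*\Sigma$. Let $\mathbf V$ have columns $\bar a_{k(i)}\otimes v_i$. Then $VD_k^*=(\bar a_k^*\otimes I)\mathbf V$, so (9) gives $\sum_kC_k\preceq2\|\mathbf V\|^2I\preceq4I$. Hence $\mathbf C_h\preceq I\otimes\sum_kC_k\preceq4I$. Also $\operatorname{tr}C_k\le\|VD_k^*\|^2\operatorname{tr}\Omega_k\le4r_k$, so (3) bounds the partial trace.

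*Diagonal blocks.* Fix $i$, let $j=k(i)$, and put

$$\Theta=\sum_k(v_i^*\Omega_kv_i)\,a_ka_k^*.$$

Use (10) to compare the solution with the feasible point above. By Lemma 2.6(ii), $D_lV^*v_i=\gamma_{lj}e_i+O(\delta)$. It follows that

$$a_{l'}^*(\Theta-\sigma_i^2a_ja_j^*)a_l=O(\delta)\qquad\text{for all }l,l'. \tag{13}$$

Put $p_k=|\gamma_{jk}|^2v_i^*\Omega_kv_i$ and $\Psi=\sum_kp_ka_ka_k^*$. Then $\Psi\preceq\Theta$, and the $i$th diagonal block of $\mathbf C_h$ is $\sigma_i^2\Psi$. By (13), $\operatorname{tr}\Psi=\sum_kp_k=\sigma_i^2+O(\delta)\le2$.

Let $\tilde a_l=a_l-\gamma_{jl}a_j$. The compression of $\Psi$ to $a_j^\perp$ is $\widetilde\Psi=\sum_lp_l\tilde a_l\tilde a_l^*$. By (13) again,

$$\|\widetilde\Psi\|_F^2=\sum_lp_l\,\tilde a_l^*\Psi\tilde a_l\le\sum_lp_l\,\tilde a_l^*\Theta\tilde a_l=O(\delta).$$

Since $\Psi\succeq0$, its off-diagonal part has norm $O(\delta^{1/4})$. Thus $\Psi=\psi\,a_ja_j^*+O(\delta^{1/4})$, where $\psi=\sum_kp_k|\gamma_{jk}|^2\in[0,2]$.

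By (11), the indices with $|\gamma_{jk}|\le1/(2\kappa)$ carry total weight at most $1/(4\kappa^2)+O(\delta)$. If $j\notin E$, the other indices carry weight at least $1/(2\kappa^2)$. Then $\psi\ge1/(8\kappa^4)$. Take $f_{hi}=\sigma_i^2\psi$. ∎

### 7.5 Proof of Lemma 4.2

Let $\Delta_1,\dots,\Delta_m$ be independent diagonal matrices of random signs. Replacing $(U^h,V^h)$ by $(U^h\Delta_h,V^h\Delta_h)$ preserves their joint law. It also preserves the data on $I_h\times J_h$, and hence the matrices $\Omega_k^h$. It changes $\mathbf C_h$ into $(I\otimes\Delta_h)\mathbf C_h(I\otimes\Delta_h)$.

This conjugation preserves the norm and the diagonal blocks, and its average over $\Delta_h$ keeps only those blocks. Apply the Bernstein bound conditionally on the $\mathbf C_h$, and then use the equality in law. By Lemma 4.1, with high probability,

$$\|\mathbf C-\mathbf C_0\|=O(\epsilon),\qquad \mathbf C=\frac1m\sum_{h=1}^m\mathbf C_h,\qquad \mathbf C_0=\sum_if_i\,a_{k(i)}a_{k(i)}^*\otimes e_ie_i^*.$$

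The map $F=[\mathbf C^{1/2},\mathbf C_0^{1/2}]$ is thin and independent of $U^0$. Put $\widetilde F=(I\otimes U^0)F$ and $J=\operatorname{diag}(I,-I)$. Then

$$\widehat C-\mathbf U\operatorname{diag}(f)\mathbf U^*=\widetilde FJ\widetilde F^*.$$

Write $|F|=(F^*F)^{1/2}$. Lemma 2.5 and the inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ give $\||\widetilde F|-|F|\|\le\sqrt\delta$. By polar decomposition,

$$\|\widetilde FJ\widetilde F^*\|=\big\||\widetilde F|J|\widetilde F|\big\|\le\big\||F|J|F|\big\|+O(\sqrt\delta)=\|\mathbf C-\mathbf C_0\|+O(\sqrt\delta).\qquad∎$$

### 7.6 Proof of Lemma 5.1

While some $\xi$ violates (i) on the current set $T_i$, delete the points where $|\ell_\xi|\ge\nu_\xi/Q$. This removes less than a fraction $1/Q$ of the set.

At such a step, let $\zeta=\lfloor1/(2\nu_\xi)\rfloor\xi$. Then $\max|\ell_\zeta|>1/4$ on $T_i$, while $|\ell_\zeta|\le1/(2Q)$ on $T_{i+1}$. For $i\le Q/20$, the set $\mathcal B(T_i,i/(2Q))$ is therefore disjoint from its translate by $\zeta$. Both sets lie in $\mathcal B(T_{i+1},(i+1)/(2Q))$.

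By induction and (12), $2^i\le5|\mathbb G|/|T_0|$. So the procedure stops in fewer than $Q/20$ steps. This proves (i) and the bound on $|T|$.

For (ii), let $d$ be the dimension of the span of the functions $\ell_\xi|_T$ with $\nu_\xi\le Q^{-2}$. If $Q$ of them were independent, their subset sums would give $2^Q$ distinct elements of $\mathcal B(T,1/Q)$. This contradicts (12), so $d<Q$. We may assume $d\ge1$.

Among the normalized functions $\ell_\xi/\nu_\xi$, choose a basis $x_1,\dots,x_d$ of maximal volume. By Cramer's rule, each $\ell_\xi$ equals $\nu_\xi\sum_jb_jx_j$ with $|b_j|\le1$.

Let $x$ be the product $x_{j_1}\cdots x_{j_p}$, where each word $(j_1,\dots,j_p)$ with $p\ge1$ is chosen with probability $(2d)^{-p}$. Expanding the exponential gives $\chi_\xi-1=\mathbb E[\beta x]$. The scalar $\beta$ depends on the word and satisfies

$$|\beta|\le(4\pi d\nu_\xi)^p/p!\le4\pi Q\nu_\xi.$$

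The Cauchy–Schwarz inequality proves (ii). ∎

### 7.7 Proof of Proposition 5.2

Inner products and norms on a set are normalized by its cardinality. In both cases we will have $|S'|>0.9|S|$. Since $S$ is separating, the restricted basis functions are then nonzero and pairwise nonparallel.

**The DFT.** Apply Lemma 5.1 to $S\times\{1\}\subset\mathbb Z_N^2$ with $Q=O(L)$, obtaining $S'\times\{1\}$. Define $K_k'$ by $g^*K_k'g=\mathbb E|\langle g,a_kx\rangle|^2$. Then $\|K_k'\|\le1$. By Parseval's identity, $\sum_kK_k'$ and $\sum_ka_ka_k^*$ are both at most $2qI$.

Let $j\ne k$, $\theta=\theta_{jk}$ and $\chi=a_j\bar a_k$. The average of $|\chi(t)-\chi(t')|^2$ over $t,t'\in S'$ is $2\theta^2$. Hence for some $t'$, the function $\chi'=\overline{\chi(t')}\,\chi$ satisfies $\|\chi'-1\|\le\sqrt2\,\theta$. It is the restriction of a character of $\mathbb Z_N^2$. By Lemma 5.1(i), its largest phase is $\nu\le Q^{3/2}\theta$.

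The vector $a_k(\chi'-1)$ lies in $\operatorname{span}(a_j,a_k)$. Its norm is at most $\sqrt2\,\theta$, and its component orthogonal to $a_k$ has norm $\theta$. If $\theta\le Q^{-4}$, Lemma 5.1(ii) therefore gives

$$P_{jk}\preceq K_k:=CQ^5(K_k'+a_ka_k^*).$$

This proves the claim for the DFT.

**The DCT.** Identify $t$ with $2t+1\in\mathbb G=\mathbb Z_{4N}$. Put $c_k=\operatorname{Re}\chi_k$, which is proportional to $\varphi_k$. On odd residues, $c_{-j}=c_j$ and $c_{j+2N}=-c_j$. Also

$$8|\ell_{j-k}||\ell_{j+k}|\le|c_j-c_k|\le2\pi^2|\ell_{j-k}||\ell_{j+k}|. \tag{14}$$

Two cosines may be close because $\ell_{j-k}$ is small on some slices and $\ell_{j+k}$ is small on the others. We first split $S$ into pieces to rule this out. Let $Q=\lceil\exp\sqrt{\log(C_2q)}\rceil$, with $C_2$ a large constant.

*Step 1: the pieces.* Start from a set $T_0\subset S$ with $|T_0|\ge|S|/10$. Suppose that some $\xi$ satisfies both of the following:

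- $|\ell_\xi|\le Q^{-10}$ on at least a quarter of $T_i$;
- $h\xi\notin\mathcal B(T_i,Q^{-8})$ for all $1\le h<Q$.

Then let $T_{i+1}$ be the part of $T_i$ where $|\ell_\xi|\le Q^{-10}$, and repeat.

For $i\le Q/2$, the translates of $\mathcal B(T_i,iQ^{-9})$ by $0,\xi,\dots,(Q-1)\xi$ are disjoint. They lie in $\mathcal B(T_{i+1},(i+1)Q^{-9})$. Thus (12) gives $Q^i\le160\,q\,4^i$. The process stops with $i\le2\log Q$, having retained at least $|T_0|Q^{-3}$ points.

Apply Lemma 5.1 to the final set. The resulting *piece* $T$ has $|T|\ge|S|Q^{-4}$. It satisfies Lemma 5.1(i) and (ii), and also

$$|\ell_\xi|\le Q^{-10}\text{ on a third of }T\ \Longrightarrow\ h\xi\in\mathcal B(T,Q^{-8})\text{ for some }1\le h<Q. \tag{15}$$

Extract pieces from the unused slices until fewer than $|S|/10$ remain. Let $S'$ be their union. There are at most $Q^4$ pieces, and $\|f\|_T\le Q^2\|f\|_{S'}$ for each of them.

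*Step 2: the exceptional set.* Put $k$ in $E$ if $|\mathbb E_T\chi_{hk}|>Q^{-22}$ for some piece $T$ and some $1\le h\le Q^7$. For each piece, Parseval's identity allows at most $4qQ^{48}$ characters with such a large mean. Multiplication by $h$ is at most $h$-to-one. Hence $|E|\le4qQ^{66}$.

Note that $0\in E$. For $k\notin E$, we have $\|c_k\|_T^2=\frac12+O(Q^{-22})$ on every piece. This gives the asserted lower bound on $\mathbb E_{S'}\varphi_k^2$.

The Erdős–Turán inequality [4] bounds the discrepancy of points $z$ modulo one by

$$C\Big(\frac1p+\sum_{l=1}^p\frac1l\,|\mathbb Ee^{2\pi ilz}|\Big)\qquad\text{for every }p\ge1.$$

Take $p=\lfloor Q^6/2\rfloor$. For $k\notin E$, $1\le h\le2Q$ and $0\le\beta\le1/2$, we obtain

$$\big|\mathbb P_T(|\ell_{hk}|\le\beta)-2\beta\big|\le Q^{-5}. \tag{16}$$

*Step 3: a close pair has one small phase on each piece.* Let $j,k\notin E$ be distinct, with $\theta_{jk}\le Q^{-24}$. Let $\lambda c_k$ be the projection of $c_j$ onto $c_k$ in $L^2(S')$. Put $\theta=\|c_j-\lambda c_k\|_{S'}$, so that $0<\theta\le\theta_{jk}$. Replacing $j$ by $j+2N$ if necessary, assume $\lambda\ge0$.

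Fix a piece $T$. Comparing norms on $T$ gives $\lambda=1+O(Q^{-22})$, so $\|c_j-c_k\|_T=O(Q^{-22})$. By (14), both $|\ell_{j-k}|$ and $|\ell_{j+k}|$ exceed $Q^{-10}$ only on a fraction $O(Q^{-4})$ of $T$. Replacing $j$ by $-j$ on this piece if necessary, we may assume that $\xi=j-k$ satisfies the hypothesis of (15). Let $h$ be the multiple given there.

We have $2hk=h(j+k)-h\xi$. So wherever $|\ell_{j+k}|\le Q^{-10}$, we have $|\ell_{2hk}|\le2Q^{-8}$. By (16), this happens on a fraction $O(Q^{-5})$ of $T$. Thus $|\ell_\xi|\le Q^{-10}$ outside a fraction $O(Q^{-4})$. Lemma 5.1(i) now gives $\nu:=\nu_\xi\le Q^{-9}$.

*Step 4: the phase is controlled by the angle.* By Lemma 5.1(i) and (16), on a fraction at least $1/(2Q)$ of $T$ we have both $|\ell_\xi|\ge\nu/Q$ and $|\ell_{2k}|>1/(8Q)$. Since $j+k=2k+\xi$, the lower bound in (14) gives

$$\tfrac13\nu Q^{-5/2}\le\|c_j-c_k\|_T\le Q^2\theta+|1-\lambda|.$$

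By (16), the set where $|\ell_{2k}|\le Q^{-3}$ is a fraction at least $Q^{-3}$ of $T$. On it, $|c_k|\ge1/2$, and $|c_j-c_k|\le C\nu Q^{-3}$ by (14). Take the root mean square over this set in the identity $(1-\lambda)c_k=(c_j-\lambda c_k)-(c_j-c_k)$. This gives

$$|1-\lambda|\le2Q^{7/2}\theta+C\nu Q^{-3}.$$

For large $Q$, the two displays imply

$$\nu\le CQ^6\theta,\qquad|1-\lambda|\le CQ^{7/2}\theta. \tag{17}$$

*Step 5: the matrices $K_k$.* Extend the random function $x_T$ of each piece by zero. For real $g$, define

$$g^*K_k'g=\sum_T\mathbb E|\langle g,\chi_kx_T\rangle|^2.$$

The pieces are disjoint, so $\|K_k'\|\le1$. Parseval's identity gives $\sum_kK_k'\preceq5qI$ and $\sum_{k\notin E}a_ka_k^*\preceq15qI$.

On each piece, $c_j-c_k=\operatorname{Re}\big(\chi_k(\chi_\xi-1)\big)$, where $\xi$ depends on the piece. Lemma 5.1(ii), (17) and the Cauchy–Schwarz inequality over the pieces give

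$$\langle g,c_j-c_k\rangle^2\le CQ^{18}\theta^2\,g^*K_k'g.$$

The vectors $a_k$ and $(c_j-\lambda c_k)/\theta$ form an orthonormal basis of $\operatorname{span}(a_j,a_k)$. Using (17) once more, we obtain

$$P_{jk}\preceq K_k:=Q^{19}(K_k'+a_ka_k^*).$$

This also holds for $j=k$. Put $K_k=I$ for $k\in E$. Then Definition 2.4 holds with $\Lambda=Q^{24}$, because $\sum_kr_kK_k\preceq qrQ^{67}I\preceq\Lambda^3qrI$. ∎

### 7.8 Proof of Proposition 5.5

(i) The hypothesis gives $|S|n_1n_2<\dim\mathcal M_{\mathbf r}$. Outside a null set, the analytic observation map on $\mathcal M_{\mathbf r}$ has locally constant rank. It is therefore locally a projection with fibres of positive dimension. By Fubini's theorem, a measurable set on which it is injective has measure zero. The law of $\mathcal X$ is absolutely continuous on $\mathcal M_{\mathbf r}$, and the claim follows.

(ii) Suppose that $\mathcal X$ is a minimizer. Then there are matrices $A_t$ such that $\Gamma_k=\sum_{t<s}\varphi_k(t)A_t$ is a subgradient of the nuclear norm at $\widehat X_k$, for every $k$. In particular $\|\Gamma_k\|\le1$. Put

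$$p(\phi)=\sqrt{2/N}\sum_{t<s}\cos((2t+1)\phi)A_t.$$

Then $p(\pi k/2N)=\Gamma_k$ for $1\le k<N$, while $p(0)=\sqrt2\,\Gamma_0$ and $p(\pi/2)=0$. By symmetry, $\|p\|\le\sqrt2$ on the whole grid of spacing $\pi/2N$.

Bernstein's inequality for trigonometric polynomials [2] gives $\sup\|p'\|\le2s\sup\|p\|$. Since $s\le N/\pi$, it follows that $\sup\|p\|\le2\sqrt2$. Hence

$$\|\Gamma_{k+1}-\Gamma_k\|\le9s/N<\tfrac12\sqrt{r/n_1}\qquad(1\le k\le N-2).$$

Let $(u,v)$ be the top singular pair of $\widehat X_k$, and let $\widetilde U,\widetilde V$ contain the singular vectors of $\widehat X_{k+1}$. The subgradient conditions give

$$u^*(\Gamma_{k+1}-\Gamma_k)\widetilde V=u^*\widetilde U-v^*\widetilde V.$$

The variable $\|u^*\widetilde U\|^2$ has mean $r/n_1$ and second moment at most $3(r/n_1)^2$. By the Paley–Zygmund inequality, it is at least $r/(4n_1)$ with probability at least $3/16$.

Negating $\widehat X_k$ preserves its law and reverses the sign of $v$ relative to $u$. So $\|u^*\widetilde U-v^*\widetilde V\|\ge\frac12\sqrt{r/n_1}$ with probability at least $3/32$. This event contradicts the bound above. There are $\lfloor(N-1)/2\rfloor$ disjoint pairs $(k,k+1)$, and their events are independent. ∎
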